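# Exponential quantum advantage in the key cost of secure federated learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quantum key distribution makes federated learning information-theoretically secure, but one-time-pad masking spends a key bit per client pair for every uploaded bit. Here we determine how far this cost can fall when privacy must hold against the server and all but two clients. With pairwise keys and unlimited classical communication, the key cost of any task on the aggregate equals an information cost of solving it without privacy, up to a factor of two, additive logarithmic terms and a small change of error. Quantum uploads can be exponentially cheaper. Clients that apply masked phases to a bounded number of photons can support any quantum query algorithm on the aggregate, with perfect privacy against a malicious coalition. To sample the power spectrum of an $M$-bit aggregate, one photon and $4\log M$ key bits per pair suffice on a lossless network. Every classical-message protocol needs $\Omega(M)$ bits per pair, even with small constant sampling and privacy errors. For sparse, polylogarithmically conditioned least-squares regression on $d$ features, with inverse-polylogarithmic prediction error and a quantum computer at the server, the two costs are $(\log d)^{O(1)}$ and $d^{1-o(1)}$. The lower bounds are worst-case and use no computational assumption.

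## I. Introduction

Federated learning trains a model on data that remain with their owners. Because model updates can expose those data, it is usually combined with secure aggregation, in which pairwise masks hide each update and cancel in the sum [1].

Quantum key distribution (QKD) can supply these masks without computational assumptions. Liu et al. [2] demonstrated such a protocol, QuNetQFL, on a fibre loop whose four clients need only phase modulators. For $M$ parameters of $q$ bits, it consumes $qM$ key bits per pair in each round. In their experiment, 200 seconds of key generation per pair supported about 1400 parameters over 200 rounds. They claim no quantum advantage in communication, and they point to model compression and quantum algorithms as routes to lower costs. This raises two questions. How much key can any compression save? Can a quantum network do fundamentally better than distribute one-time pads?

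Earlier work addresses neighbouring problems. Optimal key and communication rates are known for recovering the entire sum [3–5], and aggregation with GHZ states spends entanglement on each coordinate [6–8]. Exponential quantum savings in communication are known for Fourier sampling [9], regression [10] and distributed inference [11], without the requirement that only the aggregate be revealed. Communication has also been studied in one-round private protocols [12]. A communication lower bound, however, does not bound the key. Public classical messages are cheap in a QKD network, and a protocol might use very many of them with a short key.

In this work, we answer both questions. We characterize the key cost of classical-message protocols, with no restriction on rounds, message lengths or local computation. We then give a protocol that writes masked updates onto a few photons, and prove that it uses exponentially less key for two tasks (Table I).

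**Table I. Key bits per client pair.** Theorems 3 and 4 state the conditions. Logarithms are binary.

| Task | Classical messages, necessary | One-time-pad masking | Phase masking |
|---|---|---|---|
| Spectral sampling | $\Omega(M)$ | $M$ | $4\log M$ |
| Sparse least squares | $d^{1-o(1)}$ | $O(d\log d)$ | $(\log d)^{O(1)}$ |

## II. Results

### A. Framework

There are $K\ge2$ clients and one server. Client $i$ holds $x_i\in\mathbb Z_{2^q}^M$, and the aggregate is $z=\sum_i x_i$. A *task* assigns to each admissible $z$ either a set of correct outputs or a target distribution. The *error* is the worst-case probability of an incorrect output, or the worst-case total variation distance from the target. In regression the inputs are data sets instead. Addition then means pooling, and $0$ is the empty set.

Clients $i$ and $j$ share an independent uniform key $\kappa_{ij}$ of $k_{ij}$ bits. In a *classical-message protocol*, the parties exchange any finite number of classical messages over an authenticated public channel, and the server produces the output. Public coins, private coins, keys shared with the server and local quantum computation are free. There is no shared entanglement.

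Let $\mathcal H$ be a set of at least two honest clients. The server and the other clients form a coalition, whose *view* consists of the transcript and its own inputs, keys and coins. A protocol is *$\varepsilon$-private* if the following holds for every $\mathcal H$: two admissible input tuples that agree outside $\mathcal H$ and have the same aggregate give views within total variation distance $\varepsilon$.

This definition assumes that everyone follows the protocol. For data sets, it even lets the coalition learn all the pooled examples. Our lower bounds need only this weak requirement.

### B. Quantum-secure aggregation via phase masking

Put $\omega=e^{2\pi \mathrm i/2^q}$. A *query* to $y\in\mathbb Z_{2^q}^M$ is the unitary

$$O_y|l,s\rangle=\omega^{s\,y(l)}|l,s\rangle,\qquad l\in[M],\ s\in\mathbb Z_{2^q}.$$

A phase modulator implements it on a photon whose time bins are labelled by $(l,s)$. If client $i$ applies $O_{x_i+m_i}$ and the masks $m_i$ sum to zero, one trip around the loop applies $O_z$. Since each client modulates few photons, the masks can be expanded from short keys.

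**Theorem 1.** *Let a quantum algorithm make $T$ queries. Algorithm 1 gives the server exactly its output on the aggregate $z$. It uses $4T\max\{q,\lceil\log M\rceil\}$ key bits per pair and passes $T(q+\lceil\log M\rceil)$ qubits through each client.*

*Suppose each honest client modulates at most $T$ photons. Then the final state of the coalition depends on the honest inputs only through their sum. This holds even if the coalition controls all channels and deviates arbitrarily.*

The protocol combines the distributed queries of Buhrman, Cleve and Wigderson [13] with Zhandry's observation that bounded independence is indistinguishable from full independence under few quantum queries [14].

### C. Key cost of classical-message protocols

A protocol is *keyless* if it has only public and private coins. No privacy is required of it. For a partial transcript $t$, let $p_i(t|x_i)$ be the product of the conditional probabilities of the messages that client $i$ sends in $t$. We call this function a *strategy*. The probability of reaching $t$ is the product of all parties' strategies, with public coins counted as messages of the server.

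Client $i$ is *$c$-bounded* if some input-independent strategy $\bar p_i$ satisfies

$$p_i(t|x_i)\le 2^c\,\bar p_i(t)\quad\text{for all }t\text{ and }x_i. \tag{1}$$

This is a worst-case measure of the information revealed to an observer, related to Rényi information complexity [15]. A client that sends at most $c$ bits is $c$-bounded, but a $c$-bounded client may send arbitrarily many.

**Theorem 2.** *Fix any task on $\mathbb Z_{2^q}^M$, and let $0<\varepsilon,\xi<1$.*

*(a) Suppose an $\varepsilon$-private classical-message protocol has error $\delta$ and keys of at most $k$ bits per pair. Then some keyless protocol has error at most $\delta+K(\varepsilon+\xi)$, with every client $c$-bounded for*
$$c=2k+\log(1/\xi).$$

*(b) Suppose a keyless protocol has error $\delta$, with every client $c$-bounded. Then some $\varepsilon$-private classical-message protocol has error at most $\delta$ and key length*
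$$k=\max\{2c,\log(KqM)\}+2\log(K/\varepsilon)+O(1).$$

Part (b) secures any compression scheme that works for all splittings of the aggregate, including nonlinear and interactive schemes. Part (a) shows that revealing less information is the only way to save key.

### D. Spectral sampling with a single photon

Let $q=1$ and let $M$ be a power of four. Index the coordinates by binary strings. The server must sample a frequency $s$ from the power spectrum of the aggregate,

$$P_z(s)=\Big(\frac1M\sum_l(-1)^{z(l)+s\cdot l}\Big)^2 .$$

Montanaro [9] proved that the two-party version needs $\Omega(M)$ bits of classical communication. We show that a linear amount of secret key is needed even when communication is free.

**Theorem 3.** *(a) On a lossless network, Algorithm 1 samples exactly from $P_z$ with one photon, one pass and $4\log M$ key bits per pair.*

*(b) Suppose the total transmittance $\eta$ is the same for all modes, and there is no other noise. Then one laser pulse train, passive optics and photon counters achieve error $\delta$ with $O(\eta^{-1}\log(2/\delta)\log M)$ key bits per pair. Both (a) and (b) have the privacy of Theorem 1 under its photon limit.*

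*(c) There are absolute constants $\varepsilon_0,\alpha>0$ such that, for large $M$, every $\varepsilon_0$-private classical-message protocol with error at most $\varepsilon_0$ has $k_{ij}\ge\alpha M$ for every pair.*

For this task, the total cost $\Theta(K^2M)$ of one-time-pad masking is therefore optimal among classical-message protocols, although the output has only $\log M$ bits.

### E. Least-squares regression

Each client now holds examples $(f,\ell)$ with features $f\in\mathbb Z^d$ and label $\ell\in\mathbb Z$. Summing over the pooled data, put

$$A=\sum ff^{\mathsf T},\qquad g=\sum \ell f,\qquad \theta^*=A^{-1}g .$$

Thus $\theta^*$ minimizes the squared loss. In the task $\mathrm{LS}(d,\gamma)$, the data are admissible if:

- each row of $A$ has at most 9 nonzero entries, at positions that need not be known;
- all entries of $A$ and $g$ have modulus at most 9;
- $A\succeq\gamma I$.

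The server must output a classical model $\hat\theta\in\mathbb R^d$ such that, for each fixed test vector $w\in[-1,1]^d$,

$$\Pr\big[\,|\langle w,\hat\theta-\theta^*\rangle|/d>\gamma\,\big]\le 1/10 . \tag{2}$$

The test vector need not be known during training.

**Theorem 4.** *(a) For $d\ge2$ and $0<\gamma\le1/2$, Algorithm 1 solves $\mathrm{LS}(d,\gamma)$ with $O(\gamma^{-5}\log(1/\gamma)\log d)$ key bits per pair, and the same order of qubits through each client. Under the photon limit of Theorem 1, a malicious coalition learns nothing beyond the honest clients' total contribution to $(A,g)$.*

*(b) For $\gamma=(\log d)^{-7}$, every $(1/100)$-private classical-message protocol for $\mathrm{LS}(d,\gamma)$ has*
$$k_{ij}\ge d^{\,1-O(1/\log\log d)}$$
*for every pair. One-time-pad masking solves the task with $O(d\log d)$ bits per pair.*

## III. Discussion

Using a quantum network only for QKD can cost exponentially more key than sending a few photons through the clients' modulators. By Theorems 3(c) and 4(b), no quantization, pruning, distillation or additional interaction closes the gap for these tasks. The saving also holds for quantum traffic, since the number of transmitted qubits is polylogarithmic.

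The advantage concerns tasks that need less than the entire aggregate. In particular, Eq. (2) controls each fixed prediction and does not require recovery of every coefficient. The results are asymptotic, their constants are not optimized, and the hard instances are constructed ones.

There are also physical requirements. Clients must enforce the photon limit, because bright probe light would expose the structure of the masks. Time-bin encoding saves photons and key but still occupies at least $M$ modes, whereas binary encoding requires clients to apply $O_y$ to qubits. Insertion loss makes $\eta$ decrease exponentially with $K$. Theorem 3 needs an $M$-mode interferometer, and Theorem 4 assumes noiseless channels and a quantum computer at the server. Finally, Theorem 1 protects privacy under tampering but does not guarantee a correct output under tampering.

Whether a single pass of laser light gives a comparable advantage for a supervised learning task remains open.

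## IV. Materials and methods

Let $e=\max\{q,\lceil\log M\rceil\}$. Fix distinct points $a_1,\dots,a_M\in\mathbb F_{2^e}$ and a map $\pi:\mathbb F_{2^e}\to\mathbb Z_{2^q}$ whose fibres have equal size.

> **Algorithm 1. Phase-masked aggregation**
>
> 1. Each pair $i<j$ reads its $4Te$ key bits as a polynomial $F_{ij}$ over $\mathbb F_{2^e}$ of degree less than $4T$. It sets $r_{ij}(l)=\pi(F_{ij}(a_l))$.
> 2. Client $i$ computes
> $$y_i=x_i+\sum_{j>i}r_{ij}-\sum_{j<i}r_{ji}. \tag{3}$$
> 3. The server runs the query algorithm. For each query it sends the query register through all clients, and client $i$ applies $O_{y_i}$.
> 4. Each client refuses any request that would take it beyond $T$ modulated photons.

### A. Security analysis: proof of Theorem 1

The masks cancel, so $\prod_iO_{y_i}=O_z$. Inverse queries follow by negating $s$, and controlled queries by setting $s=0$ on the inactive branch. This proves correctness and the resource counts.

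(a) *Threat model.* The coalition may address honest clients in any order, with states entangled with its memory. Multiphoton states are allowed. The limit in step 4 is modelled by a nondestructive measurement of total photon number before each modulation. This measurement does not depend on $y_i$.

(b) *Security guarantee.* Fix the keys known to the coalition, and purify all operations other than the modulations. Expand each modulation in the occupation-number basis. Each photon contributes a phase involving one coordinate of one $y_i$. The final vector is therefore

$$\sum_{v}\omega^{\sum_{i\in\mathcal H}\langle v_i,y_i\rangle}|\psi_v\rangle ,$$

where each $v_i$ has at most $T$ nonzero entries and $|\psi_v\rangle$ is independent of the honest $y_i$. The coalition's density matrix is a similar combination with at most $2T$ nonzero entries in each $v_i$.

For an honest pair, the pad $r_{ij}$ enters a term of this matrix only through $\omega^{\langle v_i-v_j,r_{ij}\rangle}$. This involves at most $4T$ coordinates of $r_{ij}$, which are uniform and independent by polynomial interpolation. Different pairs have independent keys.

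Hence the averaged state is unchanged if all pads between honest clients are replaced by fully uniform vectors. After that replacement, $(y_i)_{i\in\mathcal H}$ is uniform subject to its sum. This sum is determined by $\sum_{i\in\mathcal H}x_i$ and the coalition's keys. ∎

### B. Keys and information: proof of Theorem 2

A nonnegative function $p$ on partial transcripts is a strategy of client $i$ exactly when $p(\varnothing)=1$ and the following hold:

- $\sum_m p(tm)=p(t)$ when $i$ speaks at $t$;
- $p(tm)=p(t)$ when another party speaks.

In particular, an average of strategies is a strategy. We treat the server's output as the last message.

The next lemma holds for both vectors and data sets. Taking $\mathcal J$ to contain all clients gives Theorem 2(a).

**Lemma 1.** *Consider an $\varepsilon$-private classical-message protocol. Let $\mathcal J$ be a set of clients, each sharing a key of at most $k$ bits with some other client. For $0<\xi<1$, there is a keyless protocol in which every client in $\mathcal J$ is $(2k+\log(1/\xi))$-bounded. On each admissible input, its output distribution is within $|\mathcal J|(\varepsilon+\xi)$ of the original.*

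**Proof.** Fix $i\in\mathcal J$ and $j$ with $k_{ij}\le k$. Write $\kappa$ for all keys and $\kappa'$ for all keys except $\kappa_{ij}$. Define the strategy

$$p^*(t|x,\kappa')=\mathbb E_{\kappa_{ij}}\,p_i(t|x,\kappa).$$

Then $p_i\le2^kp^*$. For an input $x_i$, call $t$ *revealing* if

$$p^*(t|x_i,\kappa')>(2^k/\xi)\,p^*(t|0,\kappa').$$

Let $E_i$ be the event that some prefix of the transcript is revealing. It is determined by the view of the coalition against $\{i,j\}$.

First run the protocol with $(x_i,x_j)$ replaced by $(0,x_i+x_j)$. Fix $\kappa$, and let $o(t)$ be the product of the other parties' strategies. Summing over the minimal revealing prefixes gives

$$\Pr[E_i\mid\kappa]=\sum_t p_i(t|0,\kappa)\,o(t)\le\xi\sum_t p^*(t|x_i,\kappa')\,o(t)\le\xi .$$

The last sum is at most one because it is the probability of a prefix-free set under valid strategies. By privacy, $\Pr[E_i]\le\xi+\varepsilon$ on the true input.

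Put $c=2k+\log(1/\xi)$ and $\bar p(t)=p^*(t|0,\kappa')$. Let $p^-(t)=p_i(t|x_i,\kappa)$ if no prefix of $t$, including $t$ itself, is revealing. Otherwise let $p^-(t)=0$. Then $p^-\le2^c\bar p$.

We construct a strategy $p'$ with $p^-\le p'\le2^c\bar p$, starting from $p'(\varnothing)=1$. None of these functions changes when another party speaks. When $i$ speaks at $t$, induction gives

$$\sum_m p^-(tm)\le p^-(t)\le p'(t)\le\sum_m2^c\bar p(tm).$$

We can therefore choose each $p'(tm)$ between its two bounds so that the values sum to $p'(t)$.

Make all keys public coins, and let each client in $\mathcal J$ use its strategy $p'$. Each such client satisfies Eq. (1). Every pair $(\kappa,t)$ outside $\bigcup_{i\in\mathcal J}E_i$ has at least its original probability, which proves the distance bound. ∎

**Proof of Theorem 2(b).** We use a sampling argument in the manner of Newman [16]. Draw a list $\mathcal L$ of $n=2^k$ independent uniform vectors from $\mathbb Z_{2^q}^M$.

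Fix a pair $i,j$ and an input tuple. Let $P_r$ be the transcript distribution of the keyless protocol when $r$ is added to input $i$ and subtracted from input $j$. Let $\bar P$ be its average over uniform $r$. Replacing both clients by their reference strategies gives a distribution $P'$ with $P_r\le4^cP'$ for all $r$.

Let $D$ be the total variation distance between $\bar P$ and $n^{-1}\sum_{r\in\mathcal L}P_r$. A variance bound and Cauchy–Schwarz give

$$\mathbb E D\le\frac12\sum_t\sqrt{\frac{4^cP'(t)\bar P(t)}{n}}\le\frac{2^c}{2\sqrt n}.$$

Changing one list entry changes $D$ by at most $1/n$. McDiarmid's inequality then gives

$$\Pr[D>\mathbb ED+\varepsilon/(4K)]\le e^{-n\varepsilon^2/(8K^2)}.$$

There are at most $K^22^{KqM}$ choices of pair and tuple. For the stated $k$, some list has $D\le\varepsilon/(2K)$ for all of them. Fix and publish that list.

Each pair uses its key to select $r_{ij}\in\mathcal L$. The clients then run the keyless protocol on the masked inputs of Eq. (3). The aggregate is unchanged, so the error is at most $\delta$.

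For privacy, choose a path through $\mathcal H$ and replace its pads by uniform vectors, one at a time. Conditioned on all other pads, each replacement changes the transcript distribution by at most $\varepsilon/(2K)$. The coalition's coins carry no further information given its inputs, keys and the transcript. After all replacements, the view depends on the honest inputs only through their sum. Two tuples with the same sum thus give views within $\varepsilon$. ∎

### C. Spectral sampling: proof of Theorem 3

**Upper bounds.** Send one photon, spread uniformly over $M$ time bins, through the clients. It returns with amplitudes $(-1)^{z(l)}/\sqrt M$. A Walsh–Hadamard interferometer followed by detection samples $P_z$. Theorem 1 applies with $T=1$.

For laser light, use total mean photon number $\mu=\eta^{-1}\ln(2/\delta)$ and set $T=\lceil4\mu\rceil$. The source emits more than $T$ photons with probability at most $e^{-\mu}\le\delta/2$. Without the limit, the output counts are independent Poisson variables with means $\eta\mu P_z(s)$. No photon is detected with probability $\delta/2$. Otherwise a uniformly chosen detected photon has distribution $P_z$.

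**Lower bound.** The idea is that a short key leaves each Fourier coefficient with nearly its full variance given the transcript, whereas a true sample reduces that variance. Related anticoncentration bounds underlie Refs. [9, 17, 18].

Fix a pair $i,j$ and give all other clients input $0$. Apply Lemma 1 with $\xi=\varepsilon_0$. This yields a keyless protocol with error at most $\varepsilon'=5\varepsilon_0$, in which both clients are $c$-bounded for $c=2k_{ij}+\log(1/\varepsilon_0)$. It suffices to prove $c=\Omega(M)$.

*Step 1: the inputs.* Write bits as signs and put $N=M/4$. Choose a bent vector $\beta\in\{\pm1\}^N$, such as the inner-product function. This means that $\sum_l\beta_l(-1)^{s\cdot l}=\tilde\beta_s\sqrt N$ with $\tilde\beta_s=\pm1$ for every $s$.

For independent uniform $X,Y\in\{\pm1\}^N$, give the two clients the vectors $(X,\beta,\beta,\beta)$ and $(Y,\mathbf 1,\mathbf 1,\mathbf 1)$. Write the output as $(a,s)$ with $a\in\mathbb F_2^2$, and let $E$ be the event $a=0$. Define

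$$D_s=\tilde\beta_s\operatorname{diag}\big((-1)^{s\cdot l}\big)_l,\qquad W=N^{-1/2}\langle X,D_sY\rangle .$$

An exact sampler outputs $(0,s)$ with probability $(W+3)^2/(16N)$. For fixed $s$, the first four moments of $W$ are $0,\,1,\,0,\,3-2/N$. For an exact sampler, it follows that $\Pr[E]=5/8$ and

$$\mathbb E\Big[\mathbf 1_E\big((W-\tfrac35)^2-1\big)\Big]=\frac{-8/5-2/N}{16}\le-\frac1{10}.$$

Let $h$ be $W-3/5$ clipped to $[-R,R]$, where $R\ge1$. Let $p=\Pr[E\text{ and }|W-3/5|>R]$. Markov's inequality and the error bound show that the keyless protocol satisfies

$$\mathbb E[\mathbf 1_E(h^2-1)]\le-\tfrac1{10}+\varepsilon'R^2,\qquad p\le R^{-2}+\varepsilon'. \tag{4}$$

*Step 2: the conditional covariances.* Let $\Pi$ be the transcript. To control fourth moments, we also reveal noisy copies of the inputs, as in stochastic localization [19]. Put

$$\tilde X=X+\rho G_1,\qquad\tilde Y=Y+\rho G_2,\qquad V=(\Pi,\tilde X,\tilde Y),$$

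where $G_1,G_2$ are independent standard Gaussian vectors. Given $V$, the vectors $X$ and $Y$ are independent.

Equation (1) gives $I(XY;\Pi)\le2c$. Adding the capacity of the Gaussian channel, both $I(X;V)$ and $I(Y;V)$ are at most $\iota N$ nats, where

$$\iota=2c/N+\rho^{-2}.$$

Marton's inequality [20] states that a distribution on $\{\pm1\}^N$ with relative entropy $J$ nats from uniform can be coupled to a uniform vector $U$ at expected Hamming distance at most $\sqrt{NJ/2}$. Applying it to $X$ for each value of $V$ gives $\mathbb E\|X-U\|^2\le3N\sqrt\iota$.

Let $\Sigma_X$ be the covariance of $X$ given $V$, with eigenvalues $\lambda_l$. Comparing the standard deviations of $X$ and $U$ along its eigenvectors gives

$$\sum_l(1-\sqrt{\lambda_l})^2\le\mathbb E\big[\|X-U\|^2\,\big|\,V\big].$$

Let $S_X$ be $\Sigma_X$ with its eigenvalues capped at 1. Since $(1-\lambda)_+\le2|1-\sqrt\lambda|$, Cauchy–Schwarz yields

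$$\mathbb E\operatorname{Tr}(I-S_X)\le4N\iota^{1/4}.$$

The same holds for $Y$.

Given $V$, draw independent copies $X',Y'$, and set $\Delta=N^{-1/2}\langle X-X',D_s(Y-Y')\rangle$. Then

$$\tfrac N4\,\mathbb E[\Delta^2|V]=\operatorname{Tr}(\Sigma_XD_s\Sigma_YD_s)\ge\operatorname{Tr}(S_XD_sS_YD_s)\ge N-\operatorname{Tr}(I-S_X)-\operatorname{Tr}(I-S_Y).$$

The last step uses $\operatorname{Tr}[(I-S_X)D_s(I-S_Y)D_s]\ge0$. Since $V$ determines $E$,

$$\tfrac14\mathbb E[\mathbf 1_E\Delta^2]\ge\Pr[E]-8\iota^{1/4}. \tag{5}$$

*Step 3: removing the tails.* The four pairs in $\{X,X'\}\times\{Y,Y'\}$ have the same joint distribution with $V$. Centring them at $(\tilde X,\tilde Y)$ writes $\Delta$ as a signed sum of four terms, each distributed as $\rho^2N^{-1/2}\langle G_1,D_sG_2\rangle$. The Gaussians are independent of $s$, so each term has fourth moment at most $9\rho^8$. Thus $(\mathbb E\Delta^4)^{1/2}\le48\rho^4$.

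Put

$$\Delta_h=h(X,Y)-h(X',Y)-h(X,Y')+h(X',Y').$$

Given $V$, subtract from $h$ its orthogonal projection onto functions of the form $h_1(X)+h_2(Y)$. This leaves $\Delta_h$ unchanged and makes its four terms orthogonal. Hence $\mathbb E[\Delta_h^2|V]\le4\,\mathbb E[h^2|V]$.

We have $\Delta=\Delta_h$ unless one of the four values is clipped. This happens together with $E$ with probability at most $4p$. By Cauchy–Schwarz,

$$\tfrac14\mathbb E[\mathbf 1_E\Delta^2]\le\mathbb E[\mathbf 1_Eh^2]+24\rho^4\sqrt p. \tag{6}$$

Equations (4)–(6) give

$$8\iota^{1/4}\ge\tfrac1{10}-\varepsilon'R^2-24\rho^4\sqrt{R^{-2}+\varepsilon'}.$$

Take $\rho^{-2}=10^{-8}/2$. Choose the constant $R$ large and then $\varepsilon_0$ small, so that the right side is at least $0.08$. Then $\iota\ge10^{-8}$, so $c\ge10^{-8}N/4$. ∎

### D. Regression protocol: proof of Theorem 4(a)

**Encoding.** Choose a prime $p=O(d)$ with $p>\max\{d,18\}$. The *sketch* of row $l$ of $A$ consists of the 18 integers

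$$\sum_{m=1}^d(m^a\bmod p)\,A_{lm},\qquad a=0,\dots,17 .$$

Any 18 or fewer columns of this Vandermonde matrix are independent modulo $p$. The sketch therefore determines an admissible row.

Its entries have modulus at most $81p$, so they can be recovered from their residues modulo $2^q>162p$, with $q=O(\log d)$. Client $i$ lets $x_i$ list the row sketches of its contribution to $A$, followed by its contribution to $g$, all modulo $2^q$. This encoding is additive and has length $M=19d$.

A constant number of queries to $z$ now gives coherent access to any row of $A$ and any entry of $g$. Uploading the $x_i$ under one-time pads instead gives the classical upper bound in Theorem 4(b).

**Solving and reading out.** We use two published results.

1. *Matrix inversion* [21, Lemma 48 and Theorem 41]. For admissible $A$ and $0<\xi\le\gamma/81$, there is a unitary with a block within operator norm $\xi$ of $(\gamma/2)A^{-1}$. It uses $O(\gamma^{-1}\log(1/\xi))$ coherent row accesses.
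2. *Classical shadows* [22]. Measure a state $\sigma$ of dimension $D$, a power of two, in a uniformly random Clifford basis, with outcome $|\phi\rangle$. For traceless Hermitian $B$, the variable $(D+1)\langle\phi|B|\phi\rangle$ has mean $\operatorname{Tr}(B\sigma)$ and variance at most $3\operatorname{Tr}B^2$.

A uniform superposition and a controlled rotation prepare a state whose flagged component is $g/(9\sqrt d)$. Apply result 1 with $\xi=\gamma^2/100$. This gives a state $|\psi\rangle$ whose flagged component $v\in\mathbb C^d$ satisfies

$$\big\|v-\gamma\theta^*/(18\sqrt d)\big\|\le\gamma^2/100 .$$

The controlled preparation gives $(|\bot\rangle+|\psi\rangle)/\sqrt2$, where $|\bot\rangle$ is a fixed state in the other branch of the control qubit. Measure it as in result 2 and record

$$\hat v_l=2(D+1)\operatorname{Re}\big(\langle l|\phi\rangle\langle\phi|\bot\rangle\big),$$

where $|l\rangle$ runs over the flagged basis states.

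For a real unit vector $u$, take $B=|u\rangle\langle\bot|+|\bot\rangle\langle u|$. Then $\langle u,\hat v\rangle$ has mean $\operatorname{Re}\langle u,v\rangle$ and variance at most 6. Let $\bar v$ be the average of $O(\gamma^{-4})$ independent records. By Chebyshev's inequality, $\langle u,\bar v\rangle$ is within $\gamma^2/25$ of its mean with probability at least $9/10$.

Output $\hat\theta=18\sqrt d\,\bar v/\gamma$. Since $\|w\|\le\sqrt d$, with probability at least $9/10$,

$$|\langle w,\hat\theta-\theta^*\rangle|\le\frac{18d}{\gamma}\Big(\frac{\gamma^2}{100}+\frac{\gamma^2}{25}\Big)<\gamma d .$$

The total number of queries is $T=O(\gamma^{-5}\log(1/\gamma))$. Theorem 1 completes the proof. ∎

### E. Regression lower bound: proof of Theorem 4(b)

Let $\mathsf H$ be the normalized $N\times N$ Walsh–Hadamard matrix. For $\zeta\in\{0,1\}^{r\times N}$, put $Z_a=\operatorname{diag}((-1)^{\zeta_{a,l}})_l$ and

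$$\operatorname{forr}(\zeta)=N^{-1}\mathbf 1^{\mathsf T}Z_r\mathsf HZ_{r-1}\cdots\mathsf HZ_1\mathbf 1 .$$

For $r\ge2$, consider distinguishing $\operatorname{forr}\ge2^{-5r}$ from $|\operatorname{forr}|\le2^{-5r}/2$. Bansal and Sinha [23, Corollary 1.4] proved that a randomized decision tree with error at most $1/3$ needs

$$\Omega\big(r^{-29}(N/\log(rN))^{1-1/r}\big) \tag{7}$$

queries. We transfer this bound with the following tool, proved in the Supplementary Information.

**Lemma 2.** *Let $n$ be large and $b=1000\lceil\log n\rceil$. In a keyless protocol, let two $c$-bounded clients hold $u,v\in(\{0,1\}^b)^n$, and let all other inputs be fixed. There is a randomized decision tree with the following properties on every $\zeta\in\{0,1\}^n$.*

*It makes at most $400c/b$ queries in expectation. Its output is within total variation distance $O(1/n)$ of the transcript on a uniform input satisfying $\langle u_l,v_l\rangle=\zeta_l \pmod 2$ for all $l$.*

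We encode $\operatorname{forr}$ in a linear system, following the circuit encoding of Harrow, Hassidim and Lloyd [24]. Take $N=4^m$, $r=\lceil\log\log N\rceil$ and $n=rN$. Let $\zeta$ be the string of inner products of $u$ and $v$.

The real Pauli matrices satisfy $(\sigma_x^{\,a}\sigma_z^{\,a'})^2=(-1)^{aa'}I$ for bits $a,a'$. Hence each $Z_a\otimes I$ on $\mathbb R^N\otimes\mathbb R^2$ is a product of $4b$ signed permutation matrices, each depending only on $u$ or only on $v$. Also, $\mathsf H\otimes I$ is a product of $m$ orthogonal matrices with four entries $\pm1/2$ in each row and column.

With $L=4rb+(r-1)m$ and $\varphi=\mathbf 1\otimes(1,0)^{\mathsf T}$, these factors give

$$N\operatorname{forr}(\zeta)=\varphi^{\mathsf T}U_L\cdots U_1\varphi .$$

Use parameters $\theta=(\theta_0,\dots,\theta_L)$ with $\theta_l\in\mathbb R^{2N}$. Take one integer example for each scalar equation in

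$$2\theta_0=2\varphi,\qquad 2\theta_l-2U_l\theta_{l-1}=0\quad(1\le l\le L).$$

Given $d$, choose the largest $N$ with $2N(L+1)\le d$, so that $d=\Theta(NL)$. For each unused feature, add an example fixing its coefficient to zero. Client $j$ receives the examples from the factors that depend on $v$. Client $i$ receives the rest, and the other clients receive none.

Before padding, the design matrix is $2(I-S)$, where $\|S\|\le1$ and $S^{L+1}=0$. Its singular values are at least $2/(L+1)$. The matrix $A$ is block tridiagonal, with diagonal blocks $8I$ or $4I$ and off-diagonal blocks $-4U_l$ and their transposes. Moreover, $g=(4\varphi,0,\dots,0)$. Since $L=O(\log N\log\log N)$, the data are admissible for $\gamma=(\log d)^{-7}$ and large $d$.

Let $w$ equal $\varphi$ on the block $\theta_L$ and zero elsewhere. Then $\langle w,\theta^*\rangle=N\operatorname{forr}(\zeta)$. Since $2^{-5r}\ge(2\log N)^{-5}$, we have $\gamma d<2^{-5r}N/4$ for large $d$. By Eq. (2), thresholding $\langle w,\hat\theta\rangle$ decides the Forrelation problem with error at most $1/10$.

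Apply Lemma 1 with $\mathcal J=\{i,j\}$ and $\xi=1/100$. This gives a keyless protocol with error at most $0.14$ and $c=2k_{ij}+\log100$. Apply Lemma 2 and stop the tree after $4000c/b$ queries. Its error is at most $0.14+0.1+O(1/n)<1/3$. Equation (7) now yields

$$k_{ij}\ge N^{1-1/r}/(\log N)^{O(1)}=d^{\,1-O(1/\log\log d)}.\qquad ∎$$

## Supplementary Information: simulation by decision trees

We prove Lemma 2 by the density-restoring method of Göös, Pitassi and Watson [25], in the inner-product form of Chattopadhyay et al. [26]. A lifting statement for information cost appears in Ref. [27, Theorem 50]. We give a full argument because the error and query count here must be independent of the number of rounds.

Call the two clients Alice and Bob, and write $X,Y$ for their random inputs.

### 1. Dense distributions and safe values

For a set $F\subseteq[n]$ of free blocks, $X$ is *$\delta$-dense* if $\Pr[X_I=\alpha]\le2^{-\delta b|I|}$ for all $I\subseteq F$ and all $\alpha$. For nonempty $S\subseteq F$, write $s=|S|$ and $\chi_S(u,v)=(-1)^{\sum_{l\in S}\langle u_l,v_l\rangle}$. We use $n\le2^{b/1000}$ throughout.

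If $Y$ is $0.9$-dense and $0\le\phi\le1$, Parseval's identity gives

$$\sum_{\alpha\in(\{0,1\}^b)^S}\big(\mathbb E[\phi(Y)\chi_S(\alpha,Y)]\big)^2\le2^{0.1bs}. \tag{S1}$$

If $X$ is independent of $Y$ and also $0.9$-dense, Cauchy–Schwarz gives $|\mathbb E\chi_S(X,Y)|\le2^{-0.4bs}$. Fourier inversion then shows that, for every $\zeta$,

$$\Pr[\langle X_l,Y_l\rangle=\zeta_l\text{ for all }l\in F]=2^{-|F|}(1\pm n^{-2}). \tag{S2}$$

Call a value $\alpha$ on $S$ *$\lambda$-bad* for $Y$ if

$$\big|\mathbb E[\mathbf 1(Y_J=y)\chi_S(\alpha,Y)]\big|>\lambda$$

for some $y$ and some $J\subseteq F$ with $|J|\le s/20$, possibly empty. There are at most $2^{0.06bs}$ pairs $(J,y)$.

Put $\lambda_s=2^{-bs/10}$. If $X$ and $Y$ are $0.9$-dense, Eq. (S1) bounds the number of $\lambda_s$-bad values by $2^{0.36bs}$. Hence

$$\Pr[X_S\text{ is }\lambda_s\text{-bad}]\le2^{-0.54bs}. \tag{S3}$$

A value $\alpha$ on $I\subseteq F$ is *safe* if no restriction $\alpha_S$ with $\varnothing\ne S\subseteq I$ is $2\lambda_s$-bad.

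**Claim.** *Let $Y$ be $0.99$-dense and $\alpha$ safe. For every $\zeta$, the event $C=\{\langle\alpha_l,Y_l\rangle=\zeta_l\text{ for all }l\in I\}$ has probability $2^{-|I|}(1\pm n^{-2})$. Conditioned on $C$, the variable $Y$ is $0.9$-dense on $F\setminus I$.*

**Proof.** Expand

$$2^{|I|}\Pr[C,\,Y_J=y]=\sum_{S\subseteq I}\pm\,\mathbb E[\mathbf 1(Y_J=y)\chi_S(\alpha,Y)].$$

For $J=\varnothing$, the nonempty sets $S$ contribute at most $\sum_{s\ge1}2n^s\lambda_s\le n^{-2}$ in modulus.

For $|J|=m\ge1$, the terms with $s<20m$ contribute at most $n^{20m}2^{-0.99bm}\le2^{-0.97bm}$, by density. The other terms contribute at most $\sum_{s\ge20m}2n^s\lambda_s\le2^{-bm}$, by safety. Dividing by $2^{|I|}\Pr[C]$ proves the claim. ∎

### 2. The decision tree

The tree maintains a transcript $t$, a free set $F$ and input sets $\mathcal A,\mathcal B$. Initially $F=[n]$ and both sets contain all inputs. Define

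$$\mu(u)\propto p_A(t|u)\mathbf 1_{\mathcal A}(u),\qquad\nu(v)\propto p_B(t|v)\mathbf 1_{\mathcal B}(v).$$

These are the posteriors of independent uniform inputs. The tree samples each message from its distribution under these posteriors. After a message of Alice it *repairs* her distribution as follows, and it treats Bob symmetrically.

1. Start with $R=\operatorname{supp}\mu$. While $R$ is nonempty and $\mu(\cdot|R)$ is not $0.99$-dense, choose a maximal $I\subseteq F$ for which some $\alpha$ has $\mu(X_I=\alpha\,|\,R)>2^{-0.99b|I|}$. Remove the cell $R\cap\{u_I=\alpha\}$ from $R$. Any final remainder is a cell with $I=\varnothing$.
2. Sample a cell according to $\mu$, and replace $\mathcal A$ by it. By maximality, the new $\mu$ is $0.99$-dense on $F\setminus I$. If $I=\varnothing$, proceed to the next message.
3. If $\alpha$ is not safe for $\nu$, halt with failure. Otherwise query $\zeta_I$, restrict $\mathcal B$ to $C$, remove $I$ from $F$, and repair Bob's distribution.

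Whenever one distribution is repaired, the other is $0.99$-dense. The Claim therefore applies in step 3. Each chain of repairs ends because $F$ shrinks.

### 3. Number of queries

Let $n_A$ count the blocks fixed by Alice's cells, and define

$$\Phi_A=b(n-n_A)-\log\sum_{u\in\mathcal A}\frac{p_A(t|u)}{\bar p_A(t)} .$$

Define $\Phi_B$ likewise. Both start at zero, and by Eq. (1) neither falls below $-c$.

If Alice's next message has distribution $\pi$, the expected change of $\Phi_A$ is

$$\sum_m\pi(m)\log\frac{\bar p_A(tm)/\bar p_A(t)}{\pi(m)}\le0 .$$

In a repair, a cell with $I\ne\varnothing$ removed from $R$ has mass greater than $\mu(R)2^{-0.99b|I|}$. Choosing it changes $\Phi_A$ by at most $\log(1/\mu(R))-0.01b|I|$.

Let these cells have total mass $p\le\mathbb E|I|$. Their logarithmic terms contribute at most $\int_{1-p}^1\log(1/x)\,dx\le p\log e$ in expectation. The remainder contributes $(1-p)\log(1/(1-p))\le p\log e$. By the Claim, restricting to $C$ raises $\Phi_B$ by at most $2|I|$.

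Each repair thus lowers $\Phi_A+\Phi_B$ in expectation by at least

$$(0.01b-5)\,\mathbb E|I|\ge(b/200)\,\mathbb E|I| .$$

The total decrease is at most $2c$, so the expected number of queries is at most $400c/b$.

### 4. Probability of failure

The queries divide the run into at most $n+1$ phases. Within a phase, $F$ is fixed. The history is distributed as if $(X,Y)$ were drawn from $\mu\times\nu$ at the start of the phase and used to generate the messages and cells.

A *checkpoint* is the start of the phase or the end of a repair with $I=\varnothing$. Both distributions are $0.9$-dense at every checkpoint. When Alice's cell is tested for safety, $\nu$ still has its value from the last checkpoint.

Fix $S$. Mark the first checkpoint. Then mark each checkpoint at which $\nu$ is more than $\lambda_s$ away, in $\ell_1$ norm, from its value at the previous mark.

By the chain rule, the relative entropies between consecutive marked posteriors have expected sum at most $H(Y)\le bn$ bits. By Pinsker's inequality, the expected number of marks is therefore at most $2bn\lambda_s^{-2}$, however long the phase lasts.

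If $X_S$ is $2\lambda_s$-bad at a checkpoint, it is $\lambda_s$-bad at the latest mark. Applying Eq. (S3) at each mark bounds the probability of this event by $2bn\,2^{-0.34bs}$. Summing over $S$, both clients and all phases bounds the failure probability by $1/n$.

### 5. Accuracy

Consider a complete history without failure, including its cells and query answers. Its probability under independent uniform inputs equals its probability in the simulation, multiplied by the conditional probabilities of the events $C$. By the Claim, that factor is at least $2^{-(n-|F|)}(1-n^{-2})^n$.

Now condition the inputs on having inner products $\zeta$. Apply Eq. (S2) to both the initial and the final distributions. By Bayes' rule, the history then has probability at least

$$\frac{(1-n^{-2})^{n+1}}{1+n^{-2}}=1-O(1/n)$$

times its probability in the simulation. Together with the failure bound, this proves Lemma 2. ∎
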